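# From persistent metric regularity to strong regularity for degenerate cone reducible constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric regularity and strong regularity are known to coincide for KKT systems over $C^2$-cone reducible sets, and either property forces constraint nondegeneracy. We study the same question for the primal variational condition $a\in\varphi(x)+N_{M(b)}(x)$, where the constraints $M(b)=\{x\mid G(x)-b\in K\}$ may be degenerate. We assume that $\varphi$ is $C^1$, $G$ is $C^2$, the closed convex set $K$ is $C^2$-cone reducible at every point, and Robinson's constraint qualification holds.

For a fixed $b$ the equivalence can fail. We prove that it holds for almost every $b$. We also prove that metric regularity implies strong regularity at any given $b$ if it persists near the reference solution under small changes of $b$. No monotonicity, local optimality or constant rank condition is needed. In particular, the Aubin property of the primal solution map in $(a,b)$ implies local uniqueness. For semidefinite constraints we characterize strong regularity, uniform in $b$, through the Jacobians of the Kojima function at nearby smooth points.

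**Keywords:** metric regularity, strong regularity, Kojima function, constraint degeneracy, branch set, coherent orientation, nonlinear semidefinite programming.

**AMS subject classification:** 49J52, 49J53, 90C22, 90C31.

## 1 Introduction

Metric regularity says that the solutions of a perturbed problem can be followed at a Lipschitz rate. Strong regularity says, in addition, that they are locally unique. Dontchev and Rockafellar [9] proved that the two properties coincide for variational inequalities over polyhedral sets.

Fusek [12] took up the question for the Kojima function of a nonlinear semidefinite program. He obtained the equivalence under the assumption that the topological index is $\pm1$. Chen, Chen, Sun and Zhang [8] proved it without that assumption at local minimizers. Ma and Sun [15] then proved it for generalized equations and KKT systems over arbitrary $C^2$-cone reducible sets.

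These results concern nondegenerate constraints, because metric regularity of a KKT system implies constraint nondegeneracy ([12, Theorem 4.1], [14]). For degenerate constraints one has to give up stability of the multipliers and study the primal condition

$$a\in T_b(x):=\varphi(x)+DG(x)^*N_K(G(x)-b).$$

The feasible set now need not be cone reducible, and the equivalence is false. In Example 5.2, two convex quadratic constraints give a metrically regular $T_0$ with a three-valued inverse.

We show that such examples do not survive perturbations of the right-hand side. Let $\varphi\in C^1$ and $G\in C^2$, let $K$ be $C^2$-cone reducible at every point, and let Robinson's constraint qualification hold. We prove the following.

- For almost every $b$, metric and strong regularity of $T_b$ coincide (Theorem 4.4).
- If $T_0$ is metrically but not strongly regular at a point, then for almost every small $b$ the map $T_b$ fails to be metrically regular somewhere near that point (Theorem 4.5).
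- Hence metric regularity that persists for all small $b$ yields locally unique solutions depending continuously on $(a,b)$ (Corollary 4.6). The regularity constants need not be uniform in $b$.
- If the primal solution map has the Aubin property in $(a,b)$, it is locally single-valued. Here Robinson's condition need not be assumed (Corollary 4.7).

For semidefinite constraints, Theorem 5.1 gives a counterpart of [12, Theorem 4.9] that needs neither an index condition nor nondegeneracy of the reference point. Its determinant criterion is a neighborhood condition rather than a pointwise one.

Earlier stability results for degenerate constraints use constant rank conditions [19], local monotonicity [18] or local optimality [2]. For nonlinear programs, Klatte and Kummer [13] characterize Lipschitz single-valuedness by strict graphical derivatives. Here uniqueness is deduced from metric regularity of the perturbed problems.

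The method starts from the observation in [12] that the symmetric matrices of corank at least two are too few to disconnect a ball. A closed subset of $\mathbb R^n$ with zero $(n-2)$-dimensional measure cannot destroy simple connectedness either, and this controls the index. We show that for almost every $b$, all degenerate and all nonpolyhedral behavior lies in a set of zero $(n-2)$-dimensional measure. Sard's theorem does not suffice for $C^2$ data, but Dubovitskiĭ's refinement gives exactly the required exponent.

Two ideas are borrowed. The combination of Fusek's theorem on isolated zeros with the theory of open discrete maps is used in [15]. The combination of a Sard-type theorem with a lower bound for branch sets is familiar from smooth quasiregular mappings, see [4]. We do not use the index theorem of [15], and we recover its conclusion for $\varphi+N_K$ as a special case.

Section 2 collects the tools. Section 3 introduces a class of functions for which no index condition is needed. Section 4 contains the main results, and Section 5 treats semidefinite programs.

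**Notation:** $\mathbb B$ is the closed unit ball, $d(x,M)$ is the distance from $x$ to $M$, and $\mathcal H^s$ is Hausdorff measure. The tangent and normal cones of a convex set $K$ are $T_K$ and $N_K$, with $N_K(y)=\emptyset$ for $y\notin K$. For a closed convex cone $Q$, its polar, its lineality space and the projection onto it are $Q^\circ$, $\operatorname{lin}Q$ and $\Pi_Q$. The B-subdifferential $\partial_Bf(u)$ consists of all limits of Jacobians $Df(u^j)$ with $u^j\to u$. We assume $n\ge2$. The case $n=1$ is included by adding a free variable with the equation $x_2=a_2$.

## 2 Metrically regular functions

### 2.1 Regularity and derivatives

A multifunction $T$ is **metrically regular** at $(x,a)\in\operatorname{gph}T$ with constant $\kappa$ if

$$d(x',T^{-1}(a'))\le\kappa\,d(a',T(x'))\quad\text{for all }(x',a')\text{ near }(x,a).$$

A multifunction $S$ has the **Aubin property** at $(z,x)\in\operatorname{gph}S$ if there are a constant $\kappa$ and a neighborhood $X$ of $x$ with

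$$S(z')\cap X\subset S(z'')+\kappa\|z'-z''\|\mathbb B\quad\text{for all }z',z''\text{ near }z.$$

Metric regularity of $T$ is equivalent to the Aubin property of $T^{-1}$ and to openness at a linear rate [22, Theorem 9.43]. A **localization** of a multifunction is obtained by intersecting its graph with a product of neighborhoods. We call $T$ **strongly regular** if $T^{-1}$ has a single-valued Lipschitz localization.

If $f$ is locally Lipschitz and directionally differentiable, then $f'(u;\cdot)$ is Lipschitz and

$$f(u+z)=f(u)+f'(u;z)+o(\|z\|).\tag{2.1}$$

Metric regularity of $f$ at $u$ implies metric regularity of $f'(u;\cdot)$ at $0$ [22, Exercise 9.49]. In the following statements, $f$ maps an open subset of $\mathbb R^n$ into $\mathbb R^n$.

**Theorem 2.1.** ([11, Theorem 3.3]) *Let $f$ be locally Lipschitz, directionally differentiable and metrically regular at $u^0$. Then every $u$ near $u^0$ is an isolated point of $f^{-1}(f(u))$.*

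For a matrix $L$ and a closed convex cone $\mathcal C$, define the normal map

$$F_{L,\mathcal C}(z):=L\Pi_{\mathcal C}(z)+z-\Pi_{\mathcal C}(z).$$

**Theorem 2.2.** ([9], [21]) *If $\mathcal C$ is polyhedral and $F_{L,\mathcal C}$ is metrically regular at $0$, then $F_{L,\mathcal C}$ is a homeomorphism of $\mathbb R^n$.*

The next statement is the characterization of maps of bounded length distortion [17, Theorem 2.16], combined with path lifting [20, Section II.3].

**Theorem 2.3.** *Let $f$ be Lipschitz with constant $\kappa$ on an open ball $U$. Suppose that, almost everywhere, $\det Df$ has one and the same nonzero sign and $\|Df^{-1}\|\le\kappa$. Then $f(u+r\mathbb B)\supset f(u)+(r/\kappa)\mathbb B$ whenever $u+r\mathbb B\subset U$.*

### 2.2 Open discrete functions and the topological degree

A continuous function $f$ is **discrete** if its preimage sets consist of isolated points. Its **branch set** $B_f$ is the set of points where it is not locally injective. The index $\operatorname{ind}(f,u)$ is the degree of $f$ at $f(u)$ on a small ball around $u$.

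**Theorem 2.4.** ([7], [23], [16]; see [20, Sections I.4 and III.5]) *Let $f$ be continuous, open and discrete on a domain in $\mathbb R^n$.*

(i) *At every point, $|\operatorname{ind}(f,u)|\ge1$, with equality if and only if $u\notin B_f$.*

(ii) *If $B_f\neq\emptyset$, then $\mathcal H^{n-2}(f(B_f))>0$.*

**Lemma 2.5.** *Let $f$ be continuous, open and discrete near $u^0$, with $f(u^0)=0$. For every sufficiently small closed ball $D$ centered at $u^0$ there are a concentric closed ball $D'\subset\operatorname{int}D$ and $\eta>0$ with the following property.*

*Let $\tilde f$ be continuous on $D$ and locally injective on $\operatorname{int}D$, with $\|\tilde f-f\|<\eta$ on $D$. Then $\tilde f$ is injective on $D'$, and*

$$\deg(\tilde f,\operatorname{int}D',a)=\operatorname{ind}(f,u^0)=\pm1\quad\text{for }\|a\|<\eta.\tag{2.2}$$

*In particular, if such an $\tilde f$ exists, then $u^0\notin B_f$.*

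*Proof.* Let $u^0$ be the only zero of $f$ in $D$, and put $3\varepsilon:=\min_{\operatorname{bd}D}\|f\|$. Choose $D'$ with $\|f\|\le\varepsilon$ on $D'$, and put $2\eta:=\min_{\operatorname{bd}D'}\|f\|$. Let $V$ be the open ball of radius $2\varepsilon$ around $0$.

Then $\tilde f(D')\subset V$ and $\tilde f(\operatorname{bd}D)\cap V=\emptyset$. Hence $\tilde f:\tilde f^{-1}(V)\to V$ is proper. By invariance of domain it is a local homeomorphism, so it is a covering. The covering is trivial because $V$ is simply connected. The connected set $D'$ lies in one sheet, which proves injectivity.

For $\|a\|<\eta$ we have $\|\tilde f-a-f\|<\|f\|$ on $\operatorname{bd}D'$. This gives the first equality in (2.2). The common value is nonzero by Theorem 2.4(i), and it is $\pm1$ because $\tilde f$ is injective on $D'$. $\square$

### 2.3 Sets of small Hausdorff measure

Locally Lipschitz maps preserve $\mathcal H^s$-null sets, and $\mathcal H^s(E)=0$ implies $\mathcal H^{s+j}(E\times\mathbb R^j)=0$. We need two further facts.

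**Theorem 2.6.** (Dubovitskiĭ [10]; see [3]) *Let $\pi$ be a $C^2$ map from an $N$-dimensional $C^2$ submanifold of a Euclidean space into $\mathbb R^l$. For almost every $p\in\mathbb R^l$, the set of points of $\pi^{-1}(p)$ where $D\pi$ is not surjective is $\mathcal H^{N-l-1}$-null. For $N-l-1\le0$ this means that the set is empty.*

**Theorem 2.7.** ([1]) *Let $Q\subset\mathbb R^k$ be closed and convex, with $k\ge3$. The set $\{\mu\in Q\mid\dim N_Q(\mu)\ge3\}$ has $\sigma$-finite $\mathcal H^{k-3}$-measure. In particular, it is $\mathcal H^{k-2}$-null.*

## 3 Metric regularity of almost polyhedral functions

The class in [12] requires piecewise smoothness on a connected set. We impose a condition on the directional derivatives only, but allow a smaller exceptional set.

**Definition 3.1.** *A locally Lipschitz, directionally differentiable function $f:U\to\mathbb R^n$ on an open set $U\subset\mathbb R^n$ is **almost polyhedral** if there is an $\mathcal H^{n-2}$-null set $E$ such that, for every $u\in U\setminus E$,*

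$$f'(u;\cdot)=F_{L,\mathcal C}\circ\Theta.$$

*Here $L$ is a matrix, $\mathcal C$ is a polyhedral convex cone, and $\Theta$ is a positively homogeneous bi-Lipschitz homeomorphism of $\mathbb R^n$. All three may depend on $u$.*

**Theorem 3.2.** *Let $f$ be almost polyhedral on $U$, and let $u^0\in U$. The following statements are equivalent:*

(i) *$f$ is strongly regular at $u^0$;*

(ii) *$f$ is metrically regular at $u^0$;*

(iii) *all matrices in $\partial_Bf(u^0)$ have the same nonzero determinant sign.*

*Proof.* (i) $\Rightarrow$ (iii): On a ball around $u^0$ the function $f$ is bi-Lipschitz. Its Jacobians therefore have uniformly bounded inverses. Their determinant sign is the index of $f$, which is constant on this ball.

(iii) $\Rightarrow$ (ii): The map $\partial_Bf$ is compact-valued and upper semicontinuous, so Theorem 2.3 applies near $u^0$.

(ii) $\Rightarrow$ (i): Restrict $f$ to a small open ball around $u^0$ at all of whose points it is metrically regular. There it is open, and it is discrete by Theorem 2.1.

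Let $u\notin E$ lie in this ball. Then $f'(u;\cdot)$ is metrically regular at $0$, and hence so is $F_{L,\mathcal C}$. By Theorem 2.2, $f'(u;\cdot)$ is a positively homogeneous homeomorphism. In particular, $\|f'(u;z)\|\ge c\|z\|$ for some $c>0$. By (2.1) and a linear homotopy,

$$\operatorname{ind}(f,u)=\operatorname{ind}(f'(u;\cdot),0)=\pm1.$$

Theorem 2.4(i) gives $B_f\subset E$. Thus $\mathcal H^{n-2}(f(B_f))=0$, and Theorem 2.4(ii) gives $B_f=\emptyset$. A locally injective, metrically regular function is strongly regular. $\square$

## 4 Variational conditions with cone reducible constraints

Let $K$ be a closed convex subset of a Euclidean space $Y$. Throughout, $K$ is **$C^2$-cone reducible** at each of its points [6, Definition 3.135]. That is, every $\bar y\in K$ has an open neighborhood $V$, a pointed closed convex cone $Q\subset\mathbb R^k$ and a $C^2$ submersion $\Xi:V\to\mathbb R^k$ with

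$$\Xi(\bar y)=0,\qquad K\cap V=\Xi^{-1}(Q).$$

Polyhedral sets, second-order cones, semidefinite cones and their products have this property. For $y\in K\cap V$,

$$T_K(y)=D\Xi(y)^{-1}T_Q(\Xi(y)),\qquad N_K(y)=D\Xi(y)^*\big(Q^\circ\cap\Xi(y)^\perp\big).\tag{4.1}$$

We allow a general parameter $p\in\mathbb R^l$, $l\geq 1$. Let $\varphi:\mathbb R^n\times\mathbb R^l\to\mathbb R^n$ be $C^1$ and let $G:\mathbb R^n\times\mathbb R^l\to Y$ be $C^2$. Define

$$M(p):=\{x\mid G(x,p)\in K\},\qquad N_p(x):=D_xG(x,p)^*N_K(G(x,p)),$$

$$T_p(x):=\varphi(x,p)+N_p(x),\qquad S(a,p):=T_p^{-1}(a).$$

At a pair $(x,p)$ with $x\in M(p)$ we consider the conditions

$$D_xG(x,p)\mathbb R^n+T_K(G(x,p))=Y,\tag{R}$$

$$DG(x,p)(\mathbb R^n\times\mathbb R^l)+\operatorname{lin}T_K(G(x,p))=Y.\tag{J}$$

Condition (R) is Robinson's constraint qualification. Condition (J) is nondegeneracy with respect to $x$ and $p$ jointly. **It holds automatically for right-hand side perturbations** $G(x,p)=G(x)-p$. The point $x$ is **nondegenerate** in $M(p)$ if (J) holds with $D_xG(x,p)\mathbb R^n$ as its first summand.

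Put $g:=\Xi\circ G$. By (4.1), $\operatorname{lin}T_K(y)\supset\ker D\Xi(y)$, with equality if $\Xi(y)=0$. Hence, at a zero of $g$:

- (R) means $D_xg\,\mathbb R^n+Q=\mathbb R^k$;
- (J) means that $Dg$ is surjective;
- nondegeneracy means that $D_xg$ is surjective.

All three conditions persist at nearby feasible pairs.

### 4.1 The normal map

**Lemma 4.1.** *Let $0\in T_{p^0}(x^0)$, and let (R) hold at $(x^0,p^0)$. For every sufficiently small $\rho>0$ there are $\tau>0$ and a neighborhood $P$ of $p^0$ such that $U:=x^0+\rho\operatorname{int}\mathbb B$ contains $u^0:=x^0-\tau\varphi(x^0,p^0)$ and the following statements hold for $p,p'\in P$.*

(i) *Each $u\in U$ has a unique nearest point $\Pi_p(u)$ in $M(p)$, and $\|\Pi_p(u)-x^0\|<3\rho$. Moreover,*

$$\|\Pi_p(u)-\Pi_{p'}(u')\|\le2\|u-u'\|+\|p-p'\|^{1/2},\tag{4.2}$$

*and every $x\in M(p)\cap(x^0+3\rho\mathbb B)$ satisfies*

$$\|x-u\|^2\ge\|\Pi_p(u)-u\|^2+\tfrac12\|x-\Pi_p(u)\|^2.\tag{4.3}$$

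(ii) *Define*

$$F_p(u):=\varphi(\Pi_p(u),p)+\tau^{-1}(u-\Pi_p(u)).$$

*Then $F_p$ is metrically (strongly) regular at $u$ if and only if $T_p$ is metrically (strongly) regular at $(\Pi_p(u),F_p(u))$. If $a\in T_p(x)$ and $(x,a,p)$ is near $(x^0,0,p^0)$, then $(x,a)=(\Pi_p(u),F_p(u))$ for $u=x+\tau(a-\varphi(x,p))$.*

*Proof.* Condition (R) says that $D_xG(x^0,p^0)^*$ annihilates no nonzero element of $N_K(G(x^0,p^0))$. Since $\operatorname{gph}N_K$ is closed, there is $c$ with

$$\|\lambda\|\le c\|D_xG(x,p)^*\lambda\|\quad\text{for }\lambda\in N_K(G(x,p))\tag{4.4}$$

and all $(x,p)$ near $(x^0,p^0)$.

Let $v=D_xG(x,p)^*\lambda\in N_p(x)$ and $x'\in M(p')$. Then $\langle\lambda,G(x',p')-G(x,p)\rangle\le0$. Taylor's formula and (4.4) give a constant $\gamma$ such that, near the reference pair,

$$\langle v,x'-x\rangle\le\gamma\|v\|\big(\|x'-x\|^2+\|p'-p\|\big).\tag{4.5}$$

Choose $\rho$ and $P$ so that these estimates hold on $(x^0+3\rho\mathbb B)\times P$ and $8\gamma\rho\le1$. By Robinson's error bound [6, Theorem 2.87], we may assume $d(x^0,M(p))<\rho$ for $p\in P$. Choose $\tau$ with $\tau\|\varphi(x^0,p^0)\|<\rho$.

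A nearest point $x\in M(p)$ to $u\in U$ satisfies $\|u-x\|<2\rho$ and $\|x-x^0\|<3\rho$. By (R), it also satisfies $u-x\in N_p(x)$.

Now consider any $x,x'\in x^0+3\rho\mathbb B$ and any $v\in N_p(x)$, $v'\in N_{p'}(x')$ of norm at most $2\rho$. Adding the two inequalities (4.5) gives

$$\|x-x'\|^2\le2\langle(x+v)-(x'+v'),x-x'\rangle+\|p-p'\|.\tag{4.6}$$

This proves uniqueness and (4.2). Expanding $\|x-u\|^2$ around $\Pi_p(u)$ and using (4.5) proves (4.3).

By (4.6), the map $u\mapsto(\Pi_p(u),F_p(u))$ is a bijection from $U$ onto the relatively open subset of $\operatorname{gph}T_p$ given by

$$\|x-x^0\|<3\rho,\qquad\|v\|<2\rho,\qquad x+v\in U,\qquad\text{where }v:=\tau(a-\varphi(x,p)).$$

Its inverse is $(x,a)\mapsto x+v$. Both maps are Lipschitz, and they identify the solutions of $F_p(u)=a$ with those of $a\in T_p(x)$. This proves (ii). $\square$

The **critical cone** of a pair $(x,v)\in\operatorname{gph}N_p$ is

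$$\mathcal C(x,v):=\{d\mid D_xG(x,p)d\in T_K(G(x,p)),\ \langle v,d\rangle=0\}.$$

The next lemma belongs to the sensitivity theory of Bonnans, Cominetti and Shapiro [5]. We include a proof because we need it for nonconvex $M(p)$ and nonunique multipliers.

**Lemma 4.2.** *The function $F_p$ is directionally differentiable on $U$. If $x=\Pi_p(u)$ is nondegenerate in $M(p)$, then $F_p'(u;\cdot)=F_{L,\mathcal C}\circ\Theta$, where $\mathcal C=\mathcal C(x,u-x)$ and $L,\Theta$ are as in Definition 3.1.*

*Proof.* Fix $p$ and $u$, and put $x:=\Pi_p(u)$ and $v:=u-x$. Use a reduction at $G(x,p)$ and suppress $p$. Near $x$ we then have $M=\{g\in Q\}$, with $g(x)=0$. Put $A:=Dg(x)$ and

$$\Lambda:=\{\mu\in Q^\circ\mid A^*\mu=v\},\qquad q(d):=\max_{\mu\in\Lambda}\langle\mu,D^2g(x)(d,d)\rangle.$$

The set $\Lambda$ is nonempty, and it is compact by (R). Also, $\mathcal C=\{d\mid Ad\in Q,\ \langle v,d\rangle=0\}$.

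Fix a direction $z$. For small $t>0$ define

$$\psi_t(d):=\|d-z\|^2-\tfrac2t\langle v,d\rangle,\qquad\psi(d):=\|d-z\|^2+q(d).$$

The vector $d_t:=(\Pi_p(u+tz)-x)/t$ minimizes $\psi_t$ over $(M-x)/t$, and $\|d_t\|\le2\|z\|$.

For $\mu\in\Lambda$ we have $\langle\mu,g(x+td_t)\rangle\le0$. Taylor's formula yields

$$-\tfrac2t\langle v,d_t\rangle\ge q(d_t)+o(1).$$

Since $\psi_t(d_t)\le\psi_t(0)=\|z\|^2$, it follows that $\langle v,d_t\rangle\to0$. Choose a sequence along which $\psi_t(d_t)$ tends to $m:=\liminf_{t\searrow0}\psi_t(d_t)$ and $d_t$ tends to some $\bar d$. Then $\bar d\in\mathcal C$ and $\psi(\bar d)\le m$.

Now let $d\in\mathcal C$ and $\varepsilon>0$. By (R) and conic linear duality [6, Section 2.5], there is $w$ with

$$Aw+D^2g(x)(d,d)\in Q,\qquad-\langle v,w\rangle\le q(d)+\varepsilon.$$

Then $g(x+td+\frac12t^2w)$ lies within $o(t^2)$ of $Q$. The error bound provides points $d+\frac12tw+o(t)$ in $(M-x)/t$. At these points $\psi_t$ tends to $\|d-z\|^2-\langle v,w\rangle$. Applying (4.3) and letting $\varepsilon\to0$, we obtain

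$$\limsup_{t\searrow0}\big[\psi_t(d_t)+\tfrac12\|d-d_t\|^2\big]\le\psi(d)\quad\text{for all }d\in\mathcal C.$$

The choice $d=\bar d$ shows that $d_t\to\bar d$. Arbitrary $d$ show that $\bar d$ minimizes $\psi$ over $\mathcal C$. Thus $\Pi_p'(u;z)=\bar d$ exists, and $F_p$ is directionally differentiable.

If $x$ is nondegenerate, then $\Lambda$ is a singleton, and $q(d)=\langle d,Hd\rangle$ for a symmetric matrix $H$. The optimality condition for $\bar d$ reads

$$\nu:=\tau^{-1}(z-\bar d-H\bar d)\in N_{\mathcal C}(\bar d).$$

Put $\Theta(z):=\bar d+\nu$ and $L:=D_x\varphi(x,p)+\tau^{-1}H$. Then $\Pi_{\mathcal C}(\Theta(z))=\bar d$, so

$$F_p'(u;z)=L\bar d+\nu=F_{L,\mathcal C}(\Theta(z)).$$

The map $\Theta$ is Lipschitz and positively homogeneous. It has the Lipschitz left inverse

$$\zeta\mapsto(I+H)\Pi_{\mathcal C}(\zeta)+\tau(\zeta-\Pi_{\mathcal C}(\zeta)).$$

By invariance of domain, its image is an open cone containing $0$. Hence $\Theta$ is surjective. $\square$

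### 4.2 The size of the degenerate set

A $C^2$ function on $\mathbb R^3$ can have an interval of critical values [24]. Degenerate points may therefore be present for all $p$ in an open set. The following lemma shows that they still occupy a sufficiently small part of the graph.

**Lemma 4.3.** *There is a Lebesgue null set $P_0\subset\mathbb R^l$, depending only on $G$ and $K$, with the following property. For $p\notin P_0$, let $\mathcal G_p$ be the set of pairs $(x,v)\in\operatorname{gph}N_p$ such that (J) holds at $(x,p)$.*

(i) *Outside an $\mathcal H^{n-2}$-null subset of $\mathcal G_p$, the point $x$ is nondegenerate and $\mathcal C(x,v)$ is polyhedral.*

(ii) *Outside an $\mathcal H^n$-null subset of $\mathcal G_p$, it holds in addition that $v=D_xG(x,p)^*\lambda$ with $\lambda$ in the relative interior of $N_K(G(x,p))$.*

*Proof.* In a reduction, $Q^\circ$ has nonempty interior because $Q$ is pointed. By (4.1), a point $y\in K\cap V$ has $\dim N_K(y)=k$ exactly when $\Xi(y)=0$. Apply Lindelöf's theorem to each set $\{y\in K\mid\dim N_K(y)=k\}$. We obtain countably many reductions such that every point of $K$ is a zero of one of the maps $\Xi$. It suffices to treat the zeros of one function $g=\Xi\circ G$. The case $k=0$ is trivial.

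The zeros at which (J) holds form a $C^2$ manifold

$$\mathcal Z:=\{(x,p)\mid g(x,p)=0,\ Dg(x,p)\text{ is surjective}\}$$

of dimension $n+l-k$. A point of $\mathcal Z$ is critical for the projection $(x,p)\mapsto p$ exactly when $D_xg(x,p)$ is not surjective. Split the fiber over $p$ into its critical part $\Sigma_p$ and its regular part $R_p$. By Theorem 2.6, for almost every $p$,

$$\mathcal H^{n-k-1}(\Sigma_p)=0,\tag{4.7}$$

where $\Sigma_p$ is empty if $k\ge n-1$. Fix such a $p$. The pairs under consideration are images of pairs $(x,\mu)$ with $\mu\in Q^\circ$ under the locally Lipschitz map

$$(x,\mu)\mapsto(x,D_xg(x,p)^*\mu).\tag{4.8}$$

First let $x\in\Sigma_p$. The $k$ columns of $D_xg(x,p)^*$ are linearly dependent, so some $k-1$ of them span its range. All pairs over $\Sigma_p$ therefore lie in the union of $k$ locally Lipschitz images of $\Sigma_p\times\mathbb R^{k-1}$. Since

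$$(n-k-1)+(k-1)=n-2,$$

(4.7) shows that these pairs form an $\mathcal H^{n-2}$-null set.

The set $R_p$ is empty or a manifold of dimension $n-k$, and its points are nondegenerate. For $x\in R_p$ and $v=D_xg(x,p)^*\mu$,

$$\mathcal C(x,v)=D_xg(x,p)^{-1}(Q\cap\mu^\perp),\qquad Q\cap\mu^\perp=N_{Q^\circ}(\mu).$$

Closed convex cones of dimension at most two are polyhedral. Thus $\mathcal C(x,v)$ is polyhedral unless $\dim N_{Q^\circ}(\mu)\ge3$. Such $\mu$ exist only if $k\geq3$, and then they form an $\mathcal H^{k-2}$-null set by Theorem 2.7. The product of this set with $R_p$ is $\mathcal H^{n-2}$-null, and so is its image under (4.8). This proves (i).

Finally, $R_p\times\operatorname{bd}Q^\circ$ is $\mathcal H^n$-null. Together with (4.1), this proves (ii). $\square$

### 4.3 The main results

**Theorem 4.4.** *Let $p$ lie outside the null set $P_0$ of Lemma 4.3. Let $a\in T_p(x)$, and let (R) and (J) hold at $(x,p)$. Then $T_p$ is metrically regular at $(x,a)$ if and only if it is strongly regular there.*

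*Proof.* Replace $\varphi$ by $\varphi-a$ and apply Lemma 4.1 at $(x,p)$. Take $\rho$ so small that (J) holds at $(\Pi_p(u),p)$ for all $u\in U$. Let $E$ be the image of the exceptional set in Lemma 4.3(i) under $(x',v)\mapsto x'+v$. Then $E$ is $\mathcal H^{n-2}$-null, and Lemma 4.2 shows that $F_p$ is almost polyhedral. Theorem 3.2 and Lemma 4.1(ii) give the assertion. $\square$

**Remark:** If $G(x,p)=x$ and $\varphi$ does not depend on $p$, the null set plays no role. We recover the theorem of Ma and Sun [15] for $\varphi+N_K$.

We now turn to an arbitrary parameter value.

**Theorem 4.5.** *Let $0\in T_{p^0}(x^0)$, and let (R) and (J) hold at $(x^0,p^0)$. Suppose that $T_{p^0}$ is metrically regular but not strongly regular at $(x^0,0)$. Then for every neighborhood $W$ of $(x^0,0)$ there is a neighborhood $P'$ of $p^0$ such that, for almost every $p\in P'$, the map $T_p$ fails to be metrically regular at some point of $\operatorname{gph}T_p\cap W$.*

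*Proof.* Otherwise there are a neighborhood $W$ and a sequence $p^j\to p^0$, with $p^j\notin P_0$, such that $T_{p^j}$ is metrically regular at all points of its graph in $W$.

By Lemmas 4.1 and 4.2 and Theorem 2.1, the function $F_{p^0}$ is open and discrete near its zero $u^0$. Choose a ball $D$ as in Lemma 2.5. By (4.2), we can take it so small that, for $u\in D$ and $p$ near $p^0$, the pair $(\Pi_p(u),F_p(u))$ lies in $W$ and both (R) and (J) hold at $(\Pi_p(u),p)$.

For large $j$, Theorem 4.4 shows that $F_{p^j}$ is locally injective on $\operatorname{int}D$. By (4.2), $F_{p^j}\to F_{p^0}$ uniformly on $D$. Lemma 2.5 now implies that $F_{p^0}$ is locally injective at $u^0$. Hence $T_{p^0}$ is strongly regular at $(x^0,0)$, a contradiction. $\square$

**Corollary 4.6.** *Let $0\in T_{p^0}(x^0)$, and let (R) and (J) hold at $(x^0,p^0)$. The following statements are equivalent:*

(i) *$T_p$ is metrically regular at $(x,a)$ whenever $a\in T_p(x)$ and $(x,a,p)$ is sufficiently near $(x^0,0,p^0)$;*

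(ii) *$S$ has a continuous single-valued localization $s$ around $((0,p^0),x^0)$, and each $s(\cdot,p)$ is locally Lipschitz.*

*Proof.* Only (i) $\Rightarrow$ (ii) needs proof. Apply Theorem 4.5 at each nearby triple $(x,a,p)$, with $\varphi-a$ in place of $\varphi$. It shows that $T_p$ is strongly regular at $(x,a)$.

Thus, for a small ball $D$ around $u^0$, the function $F_p$ is strongly regular at every point of $D$ for all $p$ near $p^0$. By Lemma 2.5, the equation $F_p(u)=a$ has exactly one solution $u(a,p)$ in $D'$ for $(a,p)$ near $(0,p^0)$. This solution is continuous in $(a,p)$ by uniqueness and compactness of $D'$. It is locally Lipschitz in $a$ by strong regularity. By Lemma 4.1, $s(a,p):=\Pi_p(u(a,p))$ is the required localization. $\square$

**Corollary 4.7.** *Let $x^0\in S(0,p^0)$, and let (J) hold at $(x^0,p^0)$. If $S$ has the Aubin property at $((0,p^0),x^0)$, then it has a single-valued Lipschitz localization there.*

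*Proof.* For any $e\in\mathbb R^l$, the Aubin property provides points $x_t\in M(p^0+te)$ with $\|x_t-x^0\|=O(t)$. A cluster point $d$ of $(x_t-x^0)/t$ satisfies

$$D_xG(x^0,p^0)d+D_pG(x^0,p^0)e\in T_K(G(x^0,p^0)).$$

Hence the convex cone on the left of (R) contains the range of $D_pG(x^0,p^0)$. Condition (J) therefore implies (R).

The Aubin property also implies condition (i) of Corollary 4.6. So $S$ has a single-valued localization, which is Lipschitz by the Aubin property. $\square$

## 5 Some applications to degenerate semidefinite programs

Let $\mathbb S^r$ be the space of symmetric $r\times r$ matrices. For $C^2$ functions $f$, $h:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\to\mathbb S^r$, consider

$$\min_x\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad h(x)=b,\quad G(x)\preceq C.\tag{5.1}$$

We apply Section 4 with $\varphi=\nabla f$, $p=(b,C)$, $K=\{0\}\times\mathbb S^r_-$ and the constraint function $(h(x),G(x))-p$. Condition (J) holds everywhere, and $S(a,p)$ is the set of stationary points of (5.1). The proof of Theorem 5.1 applies to any $C^1$ map $\varphi$.

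Write $Z_+$ and $Z_-$ for the projections of $Z$ onto the positive and negative semidefinite cones. The **Kojima function** is

$$\Phi(x,y,Z):=\begin{pmatrix}\varphi(x)+Dh(x)^*y+DG(x)^*Z_+\\ h(x)\\ G(x)-Z_-\end{pmatrix}.$$

The equation $\Phi(x,y,Z)=(a,p)$ says that $x\in S(a,p)$ with multiplier $(y,Z_+)$.

Call $w=(x,y,Z)$ **simple** if $Z$ is nonsingular and $x$ is nondegenerate in $M(p)$, where $(a,p)=\Phi(w)$. The function $\Phi$ is $C^1$ near every simple point. If $D\Phi(w)$ is invertible, let $X(w)$ denote the upper left $n\times n$ block of its inverse.

**Theorem 5.1.** *Let $x^0\in S(0,0)$ satisfy Robinson's constraint qualification. The following statements are equivalent:*

(i) *There is $\kappa$ such that $T_p$ is metrically regular with constant $\kappa$ at $(x,a)$ whenever $a\in T_p(x)$ and $(x,a,p)$ is sufficiently near $(x^0,0,0)$.*

(ii) *$S$ has a single-valued localization $s$ around $((0,0),x^0)$ satisfying, for some $\kappa$,*

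$$\|s(a,p)-s(a',p')\|\le\kappa\big(\|a-a'\|+\|p-p'\|^{1/2}\big).$$

(iii) *There are $\sigma\in\{-1,1\}$ and $\kappa$ such that*

$$\sigma\det D\Phi(w)>0\quad\text{and}\quad\|X(w)\|\le\kappa$$

*at every simple point $w=(x,y,Z)$ with $(x,\Phi(w))$ sufficiently near $(x^0,0)$.*

*Proof.* (i) $\Rightarrow$ (ii): Corollary 4.6 provides $s$. Each $s(\cdot,p)$ is locally Lipschitz with constant $\kappa$, so it is Lipschitz with this constant on a fixed ball.

Let $x=s(a,p)$ and $u=x+\tau(a-\varphi(x))$. Put $x':=\Pi_{p'}(u)$ and $a':=F_{p'}(u)$. By (4.2), both $\|x'-x\|$ and $\|a'-a\|$ are bounded by a fixed multiple of $\|p-p'\|^{1/2}$. For small parameters $x'=s(a',p')$. Hence

$$\|s(a,p')-s(a,p)\|\le\kappa\|a-a'\|+\|x'-x\|,$$

which gives (ii).

For the remaining implications we compare $\Phi$ with the normal map. Put $A(x):=(Dh(x),DG(x))$ and $\lambda:=(y,Z_+)$, and define

$$\Psi(x,y,Z):=\big(x+\tau A(x)^*\lambda,\ h(x),\ G(x)-Z_-\big).$$

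For $(x,\Phi(w))$ near $(x^0,0)$, Lemma 4.1 gives

$$\Psi(w)=(u,p)\quad\Longrightarrow\quad\Phi(w)=(F_p(u),p).\tag{5.2}$$

At a simple point,

$$D\Psi(w)=\begin{pmatrix}I+\tau H&\tau A^*\Omega\\ A&\Omega-I\end{pmatrix}.$$

Here $H$ is the Hessian of $\langle\lambda,(h,G)\rangle$ at $x$, and $\Omega$ is the derivative of $(y,Z)\mapsto(y,Z_+)$. The operator $\Omega$ is symmetric with spectrum in $[0,1]$. Its eigenspace for the eigenvalue $1$ consists of the pairs whose matrix component is supported on the positive eigenspace of $Z$. This is the span of $N_K((h(x),G(x))-p)$, so nondegeneracy says that $A^*$ is injective on it. By (4.4), we may choose $\rho$ so small that $\|\tau H\|<1$.

Replace $\Omega$ by $\theta\Omega$ in this matrix, where $\theta\in[0,1]$. A kernel vector $(d,\xi)$ satisfies

$$\langle d,(I+\tau H)d\rangle+\tau\theta\langle(I-\theta\Omega)\xi,\Omega\xi\rangle=0.$$

Both terms are nonnegative, so $d=0$. Then $(I-\theta\Omega)\xi=0$ and $\theta A^*\Omega\xi=0$. This gives $\xi=0$, directly for $\theta<1$ and by nondegeneracy for $\theta=1$. The determinant therefore has the same sign as at $\theta=0$, namely $(-1)^{\dim Y}$.

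Thus $\Psi$ is a local diffeomorphism at $w$. By (5.2), $F_p$ is $C^1$ near $u$, and

$$\operatorname{sgn}\det D\Phi(w)=(-1)^{\dim Y}\operatorname{sgn}\det DF_p(u).\tag{5.3}$$

If these determinants are nonzero, differentiating $u=x+\tau(a-\varphi(x))$ with respect to $a$ gives

$$DF_p(u)^{-1}=X(w)+\tau\big(I-D\varphi(x)X(w)\big).\tag{5.4}$$

(ii) $\Rightarrow$ (iii): At the simple points in question, $F_p$ is strongly regular and $C^1$, so $DF_p(u)$ is invertible. By Lemma 2.5, its determinant sign equals $\operatorname{ind}(F_0,u^0)$. Now (5.3) gives the sign condition. The block $X(w)=D_as(a,p)$ has norm at most $\kappa$.

(iii) $\Rightarrow$ (i): Fix a small open ball $U'$ around $u^0$, and let $p\notin P_0$ be small. By Lemma 4.3, for almost every $u\in U'$ the point $x=\Pi_p(u)$ is nondegenerate, and the multiplier $(y,\Gamma)$ representing $(u-x)/\tau$ lies in the relative interior of the normal cone. The latter means that $Z:=G(x)-C+\Gamma$ is nonsingular. Hence $(u,p)=\Psi(w)$ for a simple point $w$.

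By (5.3) and (5.4), Theorem 2.3 applies to $F_p$ on $U'$ with a constant $\kappa'$ independent of $p$. We obtain

$$F_p(u+t\mathbb B)\supset F_p(u)+(t/\kappa')\mathbb B\quad\text{whenever }u+t\mathbb B\subset U'.$$

This inclusion is preserved under uniform limits. By (4.2), it holds for all small $p$. Lemma 4.1 now gives (i). $\square$

**Remark:** Condition (iii) bounds only one block of $D\Phi^{-1}$, which is what permits degeneracy at $x^0$. If $\Phi$ itself is metrically regular at a zero over $x^0$, then $x^0$ is nondegenerate by [12, Theorem 4.1]. Nearby solutions then have unique multipliers close to the reference multiplier, so $S$ has the Aubin property. Corollary 4.7 makes $\Phi$ locally injective. This removes the index condition from [12, Theorem 4.9(ii)], in agreement with [15].

The next example shows that metric regularity at a single parameter value is not enough. An example of the same kind, with a convex semialgebraic set and two solutions, is given in [15].

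**Example 5.2.** Let $n=3$, with no equality constraints, and put

$$f(x)=x_3-2x_1^2-2x_2^2,\qquad G(x)=\operatorname{Diag}[\,3x_1^2-x_3,\ 3x_2^2-x_3\,].$$

Robinson's condition holds at $x^0=0$. Let $C=0$ and let $a$ be small. The diagonal entries $\lambda_1,\lambda_2\ge0$ of the multiplier satisfy

$$\lambda_1+\lambda_2=1-a_3,\qquad(6\lambda_i-4)x_i=a_i\quad(i=1,2).$$

Moreover, $x_3=3\max\{x_1^2,x_2^2\}$, and $\lambda_i>0$ only if $x_i^2$ attains this maximum. With $\beta:=2-6a_3$, the solutions are

$$(x_1,x_2)=\begin{cases}(a_1/\beta,\,-a_2/4)&\text{if }\beta|a_2|\le4|a_1|,\\[2pt] (-a_1/4,\,a_2/\beta)&\text{if }\beta|a_1|\le4|a_2|,\\[2pt] \dfrac{a_1\pm a_2}{\beta-4}\,(1,\pm1)&\text{if }(4-\beta)|a_1\mp a_2|\le(4+\beta)|a_1\pm a_2|.\end{cases}$$

The lines $\beta a_2=\pm4a_1$ and $\beta a_1=\pm4a_2$ divide the $(a_1,a_2)$-plane into eight sectors. Exactly three of the four branches are present in each open sector. On each dividing line, the branch that ends coincides with the branch that begins. All branches have bounded derivatives in $a$.

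Hence $S(\cdot,0)$ is Lipschitz near $0$ in the Hausdorff distance, and $T_0$ is metrically regular at $(0,0)$. For $a=(t,0,0)$ with $t\neq0$ there are three solutions,

$$(x_1,x_2)=(t/2,0),\qquad(x_1,x_2)=(-t/2,\pm t/2).$$

So $T_0$ is not strongly regular. By Theorem 4.5, almost every small matrix $C$ destroys metric regularity somewhere near the origin. $\square$

The last example shows that the conditions of Theorem 5.1 are strictly weaker than the Aubin property of $S$.

**Example 5.3.** Let $f(x)=\frac12\big((x_1-1)^2+x_2^2\big)$ and $G(x)=\operatorname{Diag}[x_1,x_2]$, with $x^0=0$. Every $T_C$ is the subdifferential of a strongly convex function with modulus one, so condition (i) holds.

Let $C$ have zero diagonal and off-diagonal entries $\varepsilon>0$. The feasible set is $\{x\le0\mid x_1x_2\ge\varepsilon^2\}$. The solution is $(-\varepsilon^2/t,-t)$, where $t^3=\varepsilon^2(1+\varepsilon^2/t)$. Thus $t\ge\varepsilon^{2/3}$, and $S$ does not have the Aubin property. $\square$
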